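# Regression level set estimation — crystallization of the excess mass estimator on a grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the excess mass estimator of a smooth convex regression level set when the n design points form a regular grid in dimension $d\geqslant2$ and the known design measure is used in the criterion. The estimator crystallizes: it has a flat facet in every fixed rational direction, and we find the asymptotic area of each facet. With or without noise, its error is of exact order $n^{-2/(3d+1)}$ in measure and $n^{-1/(2d)}$ in Hausdorff distance. The empirical excess mass has a bias of order $n^{-4/(3d+1)}$. Its leading coefficient is an affine invariant curvature integral, multiplied by the value of a variational problem on a random lattice. For $d\geqslant3$ this bias dominates the sampling error.

Key words: Excess mass; Fixed design; Convex level set; Lattice points; Equidistribution.
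MSC: 62G08, 62H35, 11P21

## 1 Introduction

In fixed design regression one observes

$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad 1\leqslant i\leqslant n,\tag{1.1}$$

at non-random points $X_i$ spread according to a known measure F. The standard example is an image, where the $X_i$ are pixel centres. To estimate the level set $\{m\geqslant\lambda\}$, Wang [19] maximizes

$$n^{-1}\sum_{i=1}^nY_i\mathbf 1_{\{X_i\in C\}}-\lambda F(C)\tag{1.2}$$

over a class of sets C. This is a regression version of the excess mass approach of Hartigan [8] and Müller and Sawitzki [11].

The first term of (1.2) counts points, while the second measures volume. A set is therefore rewarded for containing more design points than its volume warrants. We ask what this reward does to the estimator on a pixel grid. For convex sets it turns out to determine the rate of convergence, the bias and the shape.

The theory known to us rests on independent sampling. For convex density level sets, Polonik [12] obtained the upper bounds $n^{-2/7}$ for $d=2$ and $n^{-1/(d+1)}$ for $d\geqslant3$, with a logarithm when $d=3$. See [17] for minimax rates and [6,13] for random design regression. We show that for every $d\geqslant3$ the true rate on a grid is slower than these bounds, even if $\sigma=0$.

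The limit theorems of [19] rest on a lemma imported from the random design paper [13]. In dimension three they would give asymptotic normality of the excess mass and the rate $n^{-1/4}$. On the grid the standardized excess mass diverges, and the rate is $n^{-1/5}$. The simulations in [19] replace F by the counting measure of the design, which removes the effect studied here.

The mechanism comes from the geometry of numbers. Betke and Böröczky [4] showed that the rational facets of a large convex body control its lattice point error to surface order. Rosakis [14] found a corresponding term, discontinuous at rational normals, in the surface energy of a crystal. In our problem the limiting body is smooth, so that term vanishes, and the answer comes from optimizing over a growing number of shrinking facets.

We combine a covering by caps, in the spirit of Bárány and Larman [3], with equidistribution of lattices [10] and with subadditivity as used in stochastic homogenization [7]. The closest exact asymptotic formula we know is due to Kalinin, Lupercio and Shkolnikov [9]. It gives the lattice perimeter of one prescribed family of polygons approximating a planar domain.

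Section 2 treats the excess mass, Section 3 the estimated set, and Section 4 the multimodality statistic. All proofs are in the appendix. We first fix the assumptions and notation.

**Assumption 1** *$\Omega$ is a unit cube in $R^d$, $d\geqslant2$, divided into n pixels of side $h=n^{-1/d}$ with centres $X_i$. F is Lebesgue measure, and $\mathbb C$ is the class of closed convex subsets of $\Omega$. The $\varepsilon_i$ are iid and sub-Gaussian with mean 0 and variance 1, and $\sigma\geqslant0$.*

**Assumption 2** *$m\in C^2(\Omega)$, $\lambda>0$, and $\Gamma:=\{m\geqslant\lambda\}$ is a convex body in the interior of $\Omega$. The slope $g:=|\nabla m|$ is positive on $\{m=\lambda\}$, and the Gauss curvature $\kappa$ of $\partial\Gamma$ is positive.*

**Excess mass:** Let $I(C)=\int_Cm\,dF$, and let $I_n(C)$ be the first term of (1.2). Put

$$\mathbb E_{\mathbb C}(\lambda)=\sup_{C\in\mathbb C}\{I(C)-\lambda F(C)\},\qquad \mathbb E_{n,\mathbb C}(\lambda)=\sup_{C\in\mathbb C}\{I_n(C)-\lambda F(C)\}.$$

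The first supremum is attained at $\Gamma$. Any maximizer $\Gamma_n$ of the second is called an *empirical generalized λ-cluster*. Replacing C by the convex hull of its design points preserves $I_n(C)$ and does not increase $F(C)$. Hence $\Gamma_n$ exists, and it equals such a hull whenever it has positive volume.

**Errors:** We use the Hausdorff distance $d_H$, the pseudometric $d_F(C,D)=F(C\triangle D)$, and the lost excess mass

$$L(C):=\mathbb E_{\mathbb C}(\lambda)-\{I(C)-\lambda F(C)\}=\int_{C\triangle\Gamma}|m-\lambda|\,dF.$$

We write $\xi_n\asymp_Pa_n$ if both $\xi_n/a_n$ and $a_n/\xi_n$ are $O_P(1)$. Lebesgue measure in any dimension is denoted by $|\cdot|$.

*Remark on measurability:* Probability spaces are taken to be complete, so the suprema below are measurable.

## 2 Asymptotic Behavior of the Excess Mass

### 2.1 A variational problem on a random lattice

Let $q(y)=|y|^2/2$ on $R^{d-1}$, and let $\mathcal F_M$ be the class of convex functions f with $|f-q|\leqslant M$. Let $\Lambda$ be a random lattice of covolume one in $R^d$, with the $SL(d,R)$-invariant (Haar) law. Define

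$$\theta(p):=\sup\{1/t:\ t>0,\ t(p,-1)\in\Lambda\},\qquad p\in R^{d-1},$$

with $\sup\emptyset=0$. This is a random analogue of Thomae's function. It measures the reward for a facet of slope p.

In the plane the noise also survives in the limit. For $d=2$, let $\rho=\sigma/\lambda$ and let $\mathbb W$ be standard white noise on $R^2$, independent of $\Lambda$. We take a version that is continuous on compact convex sets. For $d\geqslant3$ put $\rho=0$. For a convex body $E\subset R^{d-1}$, let $P_E(f)=\{(y,t):y\in E,\ f(y)\leqslant t\leqslant T\}$, with any sufficiently large T, and set

$$V_M(E):=\sup_{f\in\mathcal F_M}\Big\{\frac12\int_E\big[\theta(\nabla f)-(f-q)^2\big]dy+\rho\big[\mathbb W(P_E(f))-\mathbb W(P_E(q))\big]\Big\}.\tag{2.1}$$

Let $V_M^0(E)$ be the supremum over those f that equal q outside a compact subset of the interior of E.

**Lemma 2.1** *As the inradius of E tends to infinity, the expectations of $V_M(E)/|E|$ and $V^0_M(E)/|E|$ tend to a common limit $c(M)$. It is nondecreasing in M, and $c(1)>0$.*

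Put $c_d:=\lim_{M\to\infty}c(M)$. It depends only on d when $d\geqslant3$, and only on $\sigma/\lambda$ when $d=2$.

### 2.2 The exact bias

Let $W_n(C)=n^{-1}\sum_i\varepsilon_i\mathbf 1_{\{X_i\in C\}}$.

**Theorem 2.1** *We have $0<c_d<\infty$ and*

$$\mathbb E_{n,\mathbb C}(\lambda)-\mathbb E_{\mathbb C}(\lambda)=\sigma W_n(\Gamma)+(\mathcal B+o_P(1))\,n^{-4/(3d+1)},$$

*where*

$$\mathcal B:=c_d\,\lambda^{4d/(3d+1)}\int_{\partial\Gamma}\kappa^{2/(3d+1)}\,g^{-(d-1)/(3d+1)}\,dS.\tag{2.2}$$

*Consequently $n^{1/2}(\mathbb E_{n,\mathbb C}(\lambda)-\mathbb E_{\mathbb C}(\lambda))$ converges in law to $N(0,\sigma^2F(\Gamma))$ if $d=2$, and tends to $+\infty$ in probability if $d\geqslant3$.*

*Remark:* The integral in (2.2) equals $\int(\kappa g^{d+1})^{2/(3d+1)}dS/g$, which is invariant under volume preserving affine maps. Rotating the grid, or shearing it into a hexagonal one, therefore leaves $\mathcal B$ unchanged.

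## 3 Empirical Generalized λ-Cluster

### 3.1 Rates of convergence

**Theorem 3.1** *For every $d\geqslant2$ and $\sigma\geqslant0$:*

(i) $d_F(\Gamma_n,\Gamma)\asymp_Pn^{-2/(3d+1)}$;

(ii) $n^{4/(3d+1)}L(\Gamma_n)\to\dfrac{d-1}{3d+1}\,\mathcal B$ *in probability*;

(iii) $d_H(\Gamma_n,\Gamma)\asymp_Pn^{-1/(2d)}$.

The slow rate in (i) is caused by the criterion and is not forced by the data. Let $F_n$ be the empirical measure of the design. The following bound, which we do not claim to be sharp, beats (i) by a power of n.

**Proposition 3.1** *If $d\geqslant3$ and $\tilde\Gamma_n$ maximizes $I_n-\lambda F_n$ over $\mathbb C$, then*

$$d_F(\tilde\Gamma_n,\Gamma)=O_P(n^{-(3d+1)/(4d(d+1))}\log n).$$

### 3.2 Facets

For a convex function f let $\phi(f)=|\{f=\min f\}|$, and put

$$b_d:=\frac{d+3}4\,\sup\Big\{\phi(f)-\int_{R^{d-1}}(f-q)^2:\ f\in\bigcup_M\mathcal F_M\Big\}.\tag{3.1}$$

A nonzero lattice vector is *primitive* if it is not a multiple of a shorter lattice vector.

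**Theorem 3.2 (Crystallization)** *We have $0<b_d<\infty$. Fix a primitive $k\in Z^d$, and let $x_k\in\partial\Gamma$ have outer normal $k/|k|$. With probability tending to one, $\Gamma_n$ has a facet with outer normal exactly $k/|k|$. Its $(d-1)$-dimensional area is*

$$(b_d+o_P(1))\ \kappa(x_k)^{-1/2}\Big(\frac{\lambda h}{|k|\,g(x_k)}\Big)^{(d-1)/4}.$$

*Example:* For an $N\times N$ image, the top edge of $\Gamma_n$ is horizontal and asymptotically $b_2\kappa^{-1/2}(\lambda/g)^{1/4}N^{3/4}$ pixels long, where $2.9<b_2<3.5$. By comparison, every edge of the convex hull of the pixel centres in $\Gamma$ is $O(N^{1/2})$ pixels long.

*Remark:* The proofs are unaffected if each $m(X_i)$ is replaced by the average of m over its pixel. The case $\sigma=0$ therefore also describes the population version of Hartigan's density estimator [8] for data rounded to a mesh h. Rounding produces a Hausdorff error of order $\sqrt h$.

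## 4 Testing for Multimodality

Let $\mathbb C_2$ consist of the unions of two members of $\mathbb C$. The excess mass test of unimodality is based on $\Delta_n(\lambda)=\mathbb E_{n,\mathbb C_2}(\lambda)-\mathbb E_{n,\mathbb C}(\lambda)$. Under Assumption 2 its null hypothesis holds at the level $\lambda$.

**Proposition 4.1** $\Delta_n(\lambda)\asymp_Pn^{-1/d}$.

Thus the null rate $o_P(n^{-1/2})$ of Theorem 4.2 in [19] does not extend to the grid, even in the plane.

## 5 Appendix

Constants implied by $\lesssim$ and $\asymp$ depend only on d, m, $\lambda$, $\sigma$ and the error law. Put

$$\delta=n^{-2/(3d+1)},\qquad\alpha=\frac{d-1}d,\qquad\beta=\frac{2d-3}{2d-1},\qquad\eta=h^{(3d+1)/(2d+2)}\sqrt{\log n}.$$

Then $h\delta^{\alpha/2}=\delta^2$ and $2\beta>\alpha$. Both $\eta\log n$ and $h^{1+\alpha/2}$ are $o(\delta^2)$.

With $D_n=F_n-F$ and $R_n(C)=\int_C(m-\lambda)\,dD_n$, we have

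$$Z_n:=I_n-I=\lambda D_n+R_n+\sigma W_n.$$

Write $Z_n[C]=Z_n(C)-Z_n(\Gamma)$. Then $\Gamma_n$ maximizes $Z_n[C]-L(C)$.

Place the origin inside $\Gamma$, and let $\nu(x)$ be the outer unit normal at $x\in\partial\Gamma$. For a convex body C around the origin, let $u_C$ be the gauge of C minus the gauge of $\Gamma$, restricted to the unit sphere. Fix a small dyadic number $r_1$ and let $\mathcal N=\{C:\|u_C\|_\infty\leqslant r_1^2\}$. On $\mathcal N$,

$$d_H(C,\Gamma)\asymp\|u_C\|_\infty,\qquad d_F(C,\Gamma)\asymp\int|u_C|,\qquad L(C)\asymp\int u_C^2.\tag{5.1}$$

The last two relations also hold within any cone with apex at the origin. Moreover,

$$|u_C(y)|\geqslant t\quad\Longrightarrow\quad\int_{B(y,\sqrt t)}|u_C|\gtrsim t^{(d+1)/2}.\tag{5.2}$$

To see this, subtract from the gauge of C the linearization at y of the gauge of $\Gamma$, and restrict to the hyperplane tangent to the sphere at y. The result is convex, so its absolute value at y is at most a constant times its mean absolute value over $B(y,c\sqrt t)$. On that ball it differs from $u_C$, extended homogeneously, by $O(c^2t)$. Now take c small.

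By (5.2) and a maximal separated set,

$$\{|u_C|\geqslant t\}\text{ is covered by }O\big(d_F(C,\Gamma)\,t^{-(d+1)/2}\big)\text{ balls of radius }2\sqrt t.\tag{5.3}$$

The first lemma is used in two settings:

- On the sphere, "convex" means the restriction of a sublinear function, supporting functions are linear, $f_0$ is the gauge of $\Gamma$, and $M\leqslant1$.
- On a convex domain in $R^{d-1}$, supporting functions are affine, and the Hessian of $f_0$ has eigenvalues in $[1/2,2]$.

**Lemma 5.1 (Gluing)** *There is a constant $N_0\geqslant1$ with the following property. Let $f_1,f_2$ be convex and $U_1,U_2$ disjoint. Suppose the $\sqrt M$-neighborhood of $U_i$ lies in the domain and $|f_i-f_0|\leqslant M$ there. Let f be the supremum of all supporting functions of $f_i$ at points of $U_i$, $i=1,2$. Then f is convex, and on $U_i$*

$$f_i\leqslant f\leqslant\max(f_1,f_2),\qquad|f-f_0|\leqslant N_0M.$$

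*Also $f=f_i$ at the points of $U_i$ at distance at least $N_0\sqrt M$ from $U_{3-i}$.*

**Proof of Lemma 5.1:** Convexity and the first pair of inequalities are immediate. Let $\ell$ support $f_i$ at $y\in U_i$, and let $\ell_0$ support $f_0$ at y. In both settings $f_0(y')-\ell_0(y')\asymp|y'-y|^2$. Hence $\ell-\ell_0$ lies in $[-M,M]$ at y and is at most $O(M)$ on $B(y,\sqrt M)$. Its slope is therefore $O(\sqrt M)$, and

$$\ell(y')\leqslant f_0(y')+O(M)-c|y'-y|^2\qquad\text{for all }y'.$$

This gives $f\leqslant f_0+N_0M$. It also gives $\ell\leqslant f_0-M$ at distance at least $N_0\sqrt M$ from y, which proves the last claim. $\diamondsuit$

A *cell of size r* is the cone from the origin over a cube of side r in a face of $[-1,1]^d$, or a rotated copy of such a cone. In a partition into cells, the cubes are taken to be products of intervals, so that the cells are disjoint and convex. For a signed measure $\mu$ put

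$$\|\mu\|_Q=\sup\{|\mu(C\cap Q)-\mu(\Gamma\cap Q)|:\ C\text{ convex},\ |u_C|\leqslant r^2\text{ on }Q\}.$$

With $k^\perp$ the component of k orthogonal to $\nu$, let

$$\chi(\nu,r)=\min_{k\in Z^d\setminus\{0\}}\big(|k|+|k^\perp|/r\big)\geqslant1.$$

**Lemma 5.2** *Let Q be a cell of size $r\in[\sqrt h,r_1]$, and let $x\in Q\cap\partial\Gamma$.*

*(1) $\|D_n\|_Q\lesssim r^{d-1}h/\chi(\nu(x),r)$, and $\int_{S^{d-1}}(r^\alpha\chi(\nu,r))^{-(d-1/2)}d\nu\lesssim1$.*

*(2) $\|R_n\|_Q\lesssim r^{d+1}h$.*

*(3) $\|W_n\|_Q=r^{d-1}(\eta+h\sqrt r\,\mathbf 1_{\{d=2\}})\,\zeta_Q$, where the sub-Gaussian norm of $\zeta_Q$ is $O(1)$.*

*(4) The suprema of $|D_n|$, $|R_n|$ and $|W_n|$ over $\mathbb C$ are $O_P(h)$.*

**Proof of Lemma 5.2:** The sets $C\cap Q$ and $\Gamma\cap Q$ agree outside a box centred at x, with sides $\asymp r$ in the tangential directions and $\asymp r^2$ in the normal direction. So it suffices to bound each measure on convex subsets P of this box. We shall rescale the box to a unit cube.

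(1) After rescaling, the shortest nonzero vector of the dual of the design lattice has length $w\asymp r^2\chi/h\gtrsim1$. By the transference theorem [2], the covering radius of the design lattice is at most $d/(2w)$. Only Voronoi cells meeting $\partial P$ contribute to the discrepancy, and their total volume is $O(1/w)$. (This bound by the shortest dual vector is the one studied in [16].) Scaling back gives $|D_n(P)|\lesssim r^{d+1}/w$.

If $\chi(\nu,r)\leqslant t$, then some k has $|k|\leqslant t$ and $|k^\perp|\leqslant rt$. The set of such $\nu$ has measure

$$\lesssim\sum_{0<|k|\leqslant t}(rt/|k|)^{d-1}\lesssim(r^\alpha t)^d.$$

The moment bound follows.

(2) Pixels inside P contribute $O(h|P|)$. Pixels meeting $\partial P$ have total volume $O(hr^{d-1})$, and $|m-\lambda|\lesssim r^2$ on them.

(3) Put $N=nr^{d+1}$. The process $nN^{-1/2}W_n(P)$ is sub-Gaussian for the metric $(N^{-1}\#\{i:X_i\in P\triangle P'\})^{1/2}$. We have two bounds on its entropy at radius v.

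First, convex subsets of a cube have Hausdorff entropy $O(t^{-(d-1)/2})$ at radius t [5], and rescaled pixels have diameter $O(h/r^2)$. So the entropy is $O(v^{-(d-1)})$ when v exceeds a constant times $\sqrt h/r$.

Second, a d-dimensional lattice polytope of volume $O(N)$ has $O(N^{(d-1)/(d+1)})$ vertices [1]. This also bounds lower-dimensional hulls in the box, after adding lattice neighbors of a vertex to form pyramids. The design points in P are determined by the vertices of their hull. So the entropy is $O(N^{(d-1)/(d+1)}\log n)$ for every v.

The chaining inequality ([18], Section 2.2) now bounds the sub-Gaussian norm of the supremum by a constant times

$$h^{d/2}r^{(d+1)/2}\Big\{\frac{\sqrt h}r\,N^{\frac{d-1}{2d+2}}\sqrt{\log n}+\int_{\sqrt h/r}^2v^{-(d-1)/2}dv\Big\}.\tag{5.4}$$

The first term equals $r^{d-1}\eta$. The second is $O(hr^{3/2})$ if $d=2$. If $d\geqslant3$ it is $O(r^{d-1}h^{(d+3)/4}\log n)=O(r^{d-1}\eta)$.

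(4) Repeat these arguments with $\Omega$ as the box and $r=1$. $\diamondsuit$

Let $r_0$ be the dyadic number in $[\sqrt h,2\sqrt h)$. For $C\in\mathcal N$, build a partition $\mathcal Q(C)$ as follows. Start from the dyadic cells of size $r_1$, and keep subdividing a cell of size $r>r_0$ as long as $|u_C|\leqslant r^2/4$ on it. On each final cell $|u_C|\leqslant r^2$. By (5.3), for $r>r_0$ the number of final cells of size r is

$$\lesssim r^{1-d}\min\big(1,\ d_F(C,\Gamma)/r^2\big).\tag{5.5}$$

**Lemma 5.3** *There are random variables $\Xi_r\geqslant0$ with uniformly bounded means such that the following holds simultaneously for all families $\mathcal Q$ of dyadic cells of sizes in $[r_0,r_1]$. If $\mathcal Q$ has $\pi_rr^{1-d}$ cells of size r, then*

$$\delta^{-2}\sum_{Q\in\mathcal Q}\|Z_n\|_Q\leqslant o_P(1)+\sum_{r>r_0}(r/\sqrt\delta)^\alpha\,\pi_r^\beta\,\Xi_r.\tag{5.6}$$

*In particular, with $e_C=d_F(C,\Gamma)/\delta$, uniformly over $C\in\mathcal N$,*

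$$\delta^{-2}|Z_n[C]|\leqslant O_P(1)\,(e_C^{\alpha/4}+e_C^\beta)+o_P(1).\tag{5.7}$$

**Proof of Lemma 5.3:** By Lemma 5.2, $\|Z_n\|_Q\leqslant r^{d-1}(\sigma\eta\zeta_Q+hr^\alpha\xi_Q)$, where

$$\Xi_r^{d-1/2}:=r^{d-1}\sum_{Q\text{ of size }r}\xi_Q^{d-1/2}$$

has bounded mean. Here we averaged the bound in part (1) over $x\in Q\cap\partial\Gamma$ and used that the Gauss map is bi-Lipschitz.

The terms $r^{d-1}\eta\zeta_Q$, summed over all dyadic cells, have mean $O(\eta\log n)$. Apply Hölder's inequality to the other terms, one size at a time. The size $r_0$ contributes $O_P(h^{1+\alpha/2})$. This proves (5.6).

For (5.7), take $\mathcal Q=\mathcal Q(C)$, use (5.5), and put $t=r/\sqrt\delta$. The quantity $t^\alpha\min(1,e_C/t^2)^\beta$ is at most $t^{\alpha/2}e_C^{\alpha/4}$ for $t\leqslant1$, and at most $t^{\alpha-2\beta}e_C^\beta$ for $t>1$. Both bounds are summable over the dyadic scales. $\diamondsuit$

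For a convex body P, let $a_k(P)$ be the $(d-1)$-dimensional area of its face with outer normal k, divided by $|k|$. The next lemma is essentially the theorem of Betke and Böröczky [4]. We give a proof because one of its steps is needed again.

**Lemma 5.4** *Let $P_n$ be convex sets whose closures converge to a convex body P. Let $s=s_n\to0$, and let $G_n$ be a translate of $s\mathcal L_n$, where the $\mathcal L_n$ are lattices of covolume one whose duals converge to $\Lambda$. Put*

$$\mathcal D(P_n)=s^{-1}\big(s^d\#(P_n\cap G_n)-|P_n|\big).$$

*Then $\limsup|\mathcal D(P_n)|\leqslant\frac12\sum a_k(P)$, where the sum is over the primitive $k\in\Lambda$.*

**Proof of Lemma 5.4:** By convergent volume preserving affine maps we may assume $G_n=sZ^d$. Let $\omega$ be a smooth even probability density supported in $B(0,\gamma_0)$. Let $P_n^\pm$ be the outer and inner parallel sets of $P_n$ at distance $\gamma_0s$. Then $s^d\#(P_n\cap G_n)$ lies between the integrals of $\sum_{z\in Z^d}\omega(x/s-z)$ over $P_n^-$ and $P_n^+$. Also $|P_n^\pm|=|P_n|+O(\gamma_0s)$.

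Expand this periodic function in a Fourier series, and group the frequencies by primitive pairs $\pm k$:

$$\sum_z\omega(x-z)=1+\sum_{\pm k}\Psi_k'(k\cdot x),\qquad\Psi_k(t)=\sum_{j\ne0}\frac{\hat\omega(jk)}{2\pi ij}e^{2\pi ijt}.$$

Each $\Psi_k$ is the sawtooth $\frac12-\{t\}$ convolved with a probability measure, so $|\Psi_k|\leqslant\frac12$. Moreover $\sum\|\Psi_k\|_\infty<\infty$.

Let $A_n(t)$ be the area of $P_n^\pm\cap\{k\cdot x=t\}$ divided by $|k|$. It is unimodal, so its variation is bounded uniformly in k and n. After division by s, the pair $\pm k$ contributes $-\int\Psi_k(t/s)\,dA_n(t)$.

Let A be the corresponding function for P, with support $[t_-,t_+]$. By Brunn's theorem $A_n^{1/(d-1)}$ is concave on its support. Hence $A_n'\to A'$ in $L_1$ on compact subintervals of $(t_-,t_+)$. By the Riemann–Lebesgue lemma, for every bounded periodic $\Psi$ of mean zero, all phases $t_n$ and all $\gamma>0$,

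$$\int_{t_-+\gamma}^{t_+-\gamma}\Psi((t-t_n)/s)\,dA_n(t)\to0.\tag{5.8}$$

By unimodality and upper semicontinuity of sections, the remaining variation of $A_n$ has upper limit at most $A(t_-)+A(t_+)+o(1)$ as $\gamma\to0$. Finally, $A(t_\pm)=a_{\pm k}(P)$. Sum over k by dominated convergence, and let $\gamma_0\to0$. $\diamondsuit$

**Proof of Lemma 2.1:** Let $v(E)$ be the mean of $V_M(E)$. The shear

$$(y,t)\mapsto(y+y_0,\ t+y\cdot y_0+q(y_0))$$

translates $f-q$ and adds $y_0$ to slopes. It preserves the laws of $\theta$ and $\mathbb W$, so v is translation invariant.

If p is a subgradient of $f\in\mathcal F_M$ at y, the subgradient inequality evaluated at the point p gives $|p-y|\leqslant2\sqrt M$. Hence

$$\theta(\nabla f(y))\leqslant\Theta(y):=\sup_{|p-y|\leqslant2\sqrt M}\theta(p).$$

By Siegel's theorem [15], the mean number of nonzero points of $\Lambda$ in a Borel set equals its volume. Therefore $P\{\Theta(y)>t\}=O_M(t^{-d})$, and $\Theta(y)$ has a finite mean that does not depend on y.

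Suppose $\rho=0$. Then $0\leqslant v(E)\leqslant O_M(|E|)$. Averaging the integral in (2.1) over translates of a convex body $E'$ gives

$$|E'|\,v(E)\leqslant\int v(E\cap(y+E'))\,dy.$$

As the inradius of E grows, the translates meeting $\partial E$ contribute $o(|E|)$. So $\limsup v(E)/|E|\leqslant v(E')/|E'|$ for every $E'$, and the limit exists. If $\rho>0$, then E is an interval, and v is a locally bounded subadditive function of its length. The limit then exists by Fekete's lemma.

Next, use Lemma 5.1 to glue f, on the points of E at depth at least $2N_0\sqrt M$, to q elsewhere. The result is admissible for $V_M^0(E)$, lies between f and q, and equals f at depth at least $3N_0\sqrt M$. The loss in (2.1) is at most the integral of $\Theta$ over the boundary strip, plus, in the plane, noise suprema over two intervals of fixed length. Its mean is $o(|E|)$, so the two limits agree.

For positivity, divide a large cube into cubes of side 2. With a fixed positive probability, the central unit cube of any one of them contains a p with $\theta(p)\geqslant1$. In that case add $\frac12(\frac14-|y-p|^2)^+$ to q. This preserves convexity and creates a facet of slope p. It gains at least $\frac12(1-\frac1{64})|B(0,\frac12)|$, and its noise term has mean zero given $\Lambda$. Thus $c(1)>0$. $\diamondsuit$

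The following lemma is the main step.

**Lemma 5.5** *For each $a>0$, in probability,*

$$\delta^{-2}\sup_{C\in\mathcal N}\{aZ_n[C]-L(C)\}\to a^{4d/(3d+1)}\mathcal B.$$

**Proof of Lemma 5.5:** We take $a=1$. In general the coefficients $\lambda,\sigma$ of $D_n,W_n$ become $a\lambda,a\sigma$, which leaves $\rho$ unchanged. Call the supremum $B_n$, and let $B_{n,M}$ be its restriction to $\|u_C\|_\infty\leqslant M\delta$.

*Step 1: truncation.* We need only consider sets with $Z_n[C]\geqslant L(C)$. Since $L(C)\gtrsim\delta^2e_C^2$, (5.7) gives $e_C=O_P(1)$ uniformly over these sets.

Let $U_1$ consist of the y such that $|u_C|\leqslant M\delta$ on $B(y,\sqrt{M\delta})$. Glue the gauge of C on $U_1$ to that of $\Gamma$ elsewhere. The resulting body $C'$ satisfies $|u_{C'}|\leqslant\min(|u_C|,N_0M\delta)$ and $C'\triangle\Gamma\subset C\triangle\Gamma$. In particular $L(C')\leqslant L(C)$.

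The two bodies differ only in directions within $O(\sqrt{M\delta})$ of $\{|u_C|>M\delta\}$. By (5.3) and (5.5), the cells of $\mathcal Q(C)$ in which they differ have $\pi_r\lesssim e_C\min(M^{-1},\delta/r^2)$ for $r>r_0$. Hence (5.6) yields

$$0\leqslant\delta^{-2}(B_n-B_{n,N_0M})\leqslant O_P(1)\,\Upsilon_{n,M}+o_P(1).\tag{5.9}$$

Here $\Upsilon_{n,M}\geqslant0$ has mean $O(M^{\alpha/2-\beta})$, and the $O_P(1)$ factor does not depend on M.

*Step 2: local coordinates.* Choose rotations $\mathsf R(\nu)$ taking $\nu$ to $-e_d$, depending smoothly on $\nu$ except at one point. Use them to identify tangent spaces with $R^{d-1}$. Let $\mathrm{II}$ be the second fundamental form at $x\in\partial\Gamma$. For $\tau>0$, give a point z the coordinates

$$y=\tau^{-1/2}\,\mathrm{II}^{1/2}(z-x)^\perp,\qquad t=-\tau^{-1}(z-x)\cdot\nu(x).\tag{5.10}$$

Then $dz=J\,dy\,dt$ with $J=\tau^{(d+1)/2}\kappa^{-1/2}$. As $\tau\to0$, the boundary of $\Gamma$ becomes the graph of a function tending to q in $C^2$ on compact sets. Also $m-\lambda=g\tau(t-q(y)+o(1))$. Both statements are uniform in x.

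The design becomes a translate of $s\mathcal L$, where $s^d=h^d/J$ and $\mathcal L$ has covolume one. Choose

$$\tau=\tau(x)=(\lambda h\kappa^{1/(2d)}/g)^{2d/(3d+1)}\asymp\delta,\qquad\text{so that}\quad\lambda s=g\tau.$$

Then $\mathcal B\delta^2=c_d\int_{\partial\Gamma}g\tau^2dS$. The dual of $\mathcal L$ is

$$\Lambda_n(x)=\mathsf T(x)\,\mathrm{diag}(l,\dots,l,l^{1-d})\,\mathsf R(\nu(x))\,Z^d,\qquad l=\delta^{-1/(2d)},$$

where $\mathsf T(x)\in SL(d,R)$ does not depend on n and is continuous except at one point.

We use the following theorem ([10], Sections 5.2 and 5.4). If $\nu$ has any absolutely continuous law on the sphere, then $\mathrm{diag}(l,\dots,l,l^{1-d})\mathsf R(\nu)Z^d$ converges in law to the Haar lattice as $l\to\infty$.

Let O be a uniform random rotation, and let x be the boundary point in direction $Oe_d$. Apply the theorem to the law of $\nu(x)$ weighted by an arbitrary positive continuous function of O. Using also the invariance of the Haar law under $\mathsf T(x)$, we get

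$$(O,\Lambda_n(x))\xrightarrow{L}(O,\Lambda),\qquad\Lambda\text{ independent of }O.\tag{5.11}$$

*Step 3: one cell.* Fix M and $R>\sqrt M$. Take a partition into cells of a common size $r\sim R\sqrt\delta$, and rotate it uniformly at random, independently of the errors. For a cell Q, put $w_Q=\int_{Q\cap\partial\Gamma}g\tau^2dS$ and

$$H_Q=\sup_{\|u_C\|_\infty\leqslant M\delta}\Big\{Z_n(C\cap Q)-Z_n(\Gamma\cap Q)-\int_{(C\triangle\Gamma)\cap Q}|m-\lambda|\,dF\Big\}.$$

Let $H_Q^0$ be the supremum over those C that differ from $\Gamma$ only in a compact subset of the interior of Q. Convexity is a local property, so such modifications in different cells can be combined. For every rotation, therefore,

$$\sum_QH^0_Q\leqslant B_{n,M}\leqslant\sum_QH_Q.\tag{5.12}$$

Pick any one cell of the unrotated partition for each n, and let Q be its rotated copy. Use the coordinates (5.10) at the boundary point x on the central ray of Q. After composing with a deterministic rotation, this ray has direction $Oe_d$ with O uniform. Pass to a subsequence along which these deterministic rotations converge and the chosen cells lie over one face.

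The rescaled cell then converges locally to $E\times R$. Here E is a parallelepiped that depends only on O and has inradius $\gtrsim R$. Also $w_Q\sim Jg\tau|E|$.

Divide the expression in $H_Q$ by $Jg\tau=\lambda Js$. The term $\lambda D_n$ becomes the functional $\mathcal D$ of Lemma 5.4. By Lemma 5.2, $R_n$ is negligible in mean, and so is $W_n$ if $d\geqslant3$.

If $d=2$, the term $\sigma W_n$ becomes $\rho s\sum\varepsilon_i$, summed over the design points in a convex subset of a fixed box. Given O, this process converges weakly to $\rho\mathbb W$. Its finite-dimensional laws converge by the central limit theorem. For equicontinuity, stop the integral in (5.4) at a small radius v, which gives a normalized modulus $O_R(\sqrt v)+o(1)$. So the noise converges jointly with (5.11), to an independent limit.

Pass to an almost sure representation of this convergence ([18], Section 1.10). We claim that, for some $M_1,M_2\asymp M$,

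$$\limsup\frac{H_Q}{Jg\tau}\leqslant V_{M_1}(E),\qquad\liminf\frac{H_Q^0}{Jg\tau}\geqslant V^0_{M_2}(E).\tag{5.13}$$

Almost surely $\Lambda$ has no nonzero horizontal or vertical vector, so the sides and top of $P_E(f)$ contribute nothing in Lemma 5.4. A facet with primitive normal $k=t(p,-1)$ has $a_k=|\{y\in E:\nabla f(y)=p\}|/t$. Thus

$$\sum_ka_k(P_E(f))=\int_E\theta(\nabla f)\,dy,\tag{5.14}$$

and this sum vanishes for $f=q$.

For the upper bound in (5.13), take near maximizers. Along subsequences their rescaled boundaries converge locally uniformly to some $f\in\mathcal F_{M_1}$. The normalized loss tends to $\frac12\int_E(f-q)^2$, and the noise tends to the last term of (2.1). By Lemma 5.4 and (5.14), the lattice term has upper limit at most $\frac12\int_E\theta(\nabla f)$.

For the lower bound, let f be admissible for $V^0_{M_2}(E)$. Let $\mathcal K$ be a finite set of primitive vectors of $\Lambda$ with $a_k=a_k(P_E(f))>0$. Write $\Lambda_n(x)=\mathsf S_n\Lambda$, with $\mathsf S_n$ tending to the identity. Modify the epigraph of f in three stages.

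1. Apply $\mathsf S_n^{-\top}$, so that the chosen facets have normals $\mathsf S_nk\in\Lambda_n(x)$.
2. Move each of these facets inward by $O(s)$, onto a hyperplane of design points.
3. Glue the result to the rescaled boundary of $\Gamma$ across two adjacent collars just inside $\partial E$. There $f=q$, so the two functions differ by $o(1)$, and Lemma 5.1 applies with M replaced by $o(1)$.

If $M_2/M$ is small enough, this gives sets admissible for $H_Q^0$. Their rescaled pieces $P_n$, within the cell and below height T, tend to $P_E(f)$. The facet of $P_n$ belonging to $k\in\mathcal K$ carries $(a_k+o(1))s^{1-d}$ design points.

Deleting these facets leaves a convex set $P_n'$ of the same volume, to which Lemma 5.4 applies. Hence

$$\liminf\mathcal D(P_n)=\sum_{k\in\mathcal K}a_k+\liminf\mathcal D(P'_n)\geqslant\sum_{k\in\mathcal K}a_k-\frac12\sum_ka_k.$$

The other terms converge as before. Letting $\mathcal K$ increase completes the proof of (5.13).

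*Step 4: summation.* By Lemma 5.2, the nonnegative variables $H_Q/w_Q$ have bounded moments of order $d-\frac12>1$. We may therefore take expectations in (5.13). By Lemma 2.1 and the independence in (5.11),

$$\mathsf EH_Q\leqslant(c(M_1)+\gamma_R+o(1))\,\mathsf Ew_Q,\qquad\mathsf EH_Q^0\geqslant(c(M_2)-\gamma_R-o(1))\,\mathsf Ew_Q,$$

where $\gamma_R\to0$ as $R\to\infty$. The sequence of cells was arbitrary, so these bounds are uniform in Q and can be summed.

For each side of (5.12), choose a deterministic rotation whose conditional mean satisfies the summed bound. Given the rotation, the cells are independent. Each of $H_Q$ and $H_Q^0$ differs from a constant by at most $\sigma\|W_n\|_Q$, so each sum has variance $O_R(r^{d-1}\delta^4)=o(\delta^4)$. Letting $R\to\infty$ gives

$$c(M_2)-o_P(1)\leqslant\frac{B_{n,M}}{\int g\tau^2dS}\leqslant c(M_1)+o_P(1).$$

By (5.7), $B_{n,M}\leqslant B_n=O_P(\delta^2)$. The left inequality therefore shows that $c_d<\infty$. Now let $M\to\infty$ and use (5.9). $\diamondsuit$

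**Proof of Theorem 2.1:** Lemma 5.2(4) gives $L(\Gamma_n)=O_P(h)$, so $d_F(\Gamma_n,\Gamma)\to0$ in probability. For convex sets with a full-dimensional limit this implies Hausdorff convergence. Thus $\Gamma_n\in\mathcal N$ with probability tending to one, and then

$$\mathbb E_{n,\mathbb C}(\lambda)-\mathbb E_{\mathbb C}(\lambda)=Z_n(\Gamma)+B_n.$$

By Lemma 5.5, it remains to show that $R_n(\Gamma)$ and $D_n(\Gamma)$ are $o(\delta^2)$.

The midpoint rule on interior pixels and the bound $|m-\lambda|\lesssim h$ on boundary pixels give $R_n(\Gamma)=O(h^2)$.

The average of $D_n(\Gamma+z)$ over $z\in[0,h]^d$ is zero. Since $\|u_{\Gamma+z}\|_\infty\lesssim h$, summing Lemma 5.2(1) over cells of size $\asymp\sqrt h$ gives $|D_n(\Gamma+z)-D_n(\Gamma)|\lesssim h^{1+\alpha/2}$. Hence $D_n(\Gamma)=O(h^{1+\alpha/2})$.

The final statement follows because $4/(3d+1)>1/2$ only for $d=2$. $\diamondsuit$

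**Proof of Theorem 3.1:** (i) Step 1 above gives $e_{\Gamma_n}=O_P(1)$. Conversely, $Z_n[\Gamma_n]\geqslant B_n=(\mathcal B+o_P(1))\delta^2$. So (5.7) gives $1/e_{\Gamma_n}=O_P(1)$.

(ii) Put $p=4d/(3d+1)$. Using $\Gamma_n$ as a competitor in Lemma 5.5, we get for every $a>0$

$$(a-1)\,\delta^{-2}Z_n[\Gamma_n]\leqslant(a^p-1)\mathcal B+o_P(1).$$

Letting $a\to1$ from both sides gives $\delta^{-2}Z_n[\Gamma_n]\to p\mathcal B$. Hence $\delta^{-2}L(\Gamma_n)\to(p-1)\mathcal B$.

(iii) Let $\mathcal G_n$ be the event that $\Gamma_n\in\mathcal N$ and that $\zeta_Q$ is at most a large constant times $\sqrt{\log n}$ for all dyadic cells. By a union bound, its probability tends to one.

On $\mathcal G_n$, suppose that $t=\|u_{\Gamma_n}\|_\infty\geqslant h$ is attained at y. Glue the gauge of $\Gamma$ on $B(y,(N_0+1)\sqrt t)$ to that of $\Gamma_n$ elsewhere. The new deviation lies between 0 and $u_{\Gamma_n}$, and it vanishes on $B(y,\sqrt t)$. By (5.1), (5.2) and the Cauchy–Schwarz inequality, L decreases by $\gtrsim t^{(d+3)/2}$.

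The change is confined to $O(1)$ dyadic cells of size r, where $t\leqslant r^2<4t$. Lemma 5.2 and the optimality of $\Gamma_n$ give

$$t^{(d+3)/2}\lesssim t^{(d-1)/2}\big(h+ht^{1/4}\sqrt{\log n}\big).$$

Hence $t\lesssim\sqrt h$.

The lower bound follows from Theorem 3.2, whose proof uses only this upper bound. Indeed, $\partial\Gamma_n$ contains a segment of length $\gtrsim h^{1/4}$. By positive curvature, some point of it is at distance $\gtrsim\sqrt h$ from $\partial\Gamma$. $\diamondsuit$

**Proof of Proposition 3.1:** The set $\tilde\Gamma_n$ maximizes $R_n+\sigma W_n-L$. As before, it lies in $\mathcal N$ with probability tending to one. Sum Lemma 5.2(2) and (3) over $\mathcal Q(\tilde\Gamma_n)$ and use (5.5). With $t=d_F(\tilde\Gamma_n,\Gamma)$ this gives

$$t^2\lesssim h^2+ht\log n+O_P(\eta\log n),$$

which implies the assertion. $\diamondsuit$

**Proof of Theorem 3.2:** It suffices to argue along an arbitrary sequence of outcomes in $\mathcal G_n$, passing to subsequences as needed. Constants may now depend on k.

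Use (5.10) at $x_k$ with $\tau=(\lambda h/(|k|g))^{1/2}$. The design lies in horizontal layers with spacing $s=h/(|k|\tau)\asymp\sqrt h$, and $\lambda s=g\tau$. Within each layer its mesh is $O(h^{3/4})=o(s)$.

By the upper bound in Theorem 3.1(iii), the rescaled boundaries $f_n$ of $\Gamma_n$ converge locally uniformly, along a subsequence, to some $f\in\mathcal F_M$. The height $t_n=\min f_n$ is that of a layer, because the vertices of $\Gamma_n$ are design points. Put $A_n(t)=|\{f_n\leqslant t\}|$. We may assume that $A_n(t_n)\to\phi_0\leqslant\phi(f)$. The face in question has area $A_n(t_n)\tau^{(d-1)/2}\kappa^{-1/2}$, so we must show that $\phi_0=b_d$.

Consider the cap of $\Gamma_n$ below a height $T_n$ that lies midway between two layers and tends to a large constant. Counting layer by layer, the value of $\lambda D_n/(Jg\tau)$ on this cap is

$$\frac12A_n(t_n)+\int_{(t_n,T_n]}\psi\Big(\frac{t-t_n}s\Big)dA_n(t)+o(1),\qquad\psi(v)=\frac12+v-\lceil v\rceil.\tag{5.15}$$

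As in (5.8), the part of the integral above $t_n+\gamma$ tends to zero for each $\gamma>0$.

For the remaining part, note that $A_n^{1/(d-1)}$ is nonnegative, increasing and concave. So between two consecutive layers, the increment of $A_n$ over the upper half is at most $(d-1)2^{d-2}$ times its increment over the lower half. The lower half thus carries a fraction at least $c>0$ of the mass. There $\psi\leqslant0$, and elsewhere $\psi\leqslant\frac12$. Letting $\gamma\to0$, the upper limit of (5.15) is at most

$$\tfrac12\{\phi(f)-c(\phi(f)-\phi_0)\}.\tag{5.16}$$

Now take any competitor $f^*$ in (3.1) with $\int(f^*-q)^2<\infty$. Shift it vertically by $O(s)$ so that its minimum lies on a layer. For large R, glue it on $B(0,R)$ to $f_n$ on $B(0,2R)\setminus B(0,R)$. The result equals the shifted $f^*$ on $B(0,R/2)$ and equals $f_n$ near $\partial B(0,2R)$. It therefore defines a member of $\mathbb C$. Take $T_n$ so large that this set agrees with $\Gamma_n$ above height $T_n$.

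For the new set, the expression (5.15) tends to $\frac12\phi(f^*)$. Indeed, its first term equals $\frac12\phi(f^*)$, the further mass within $\gamma$ of the minimum vanishes as $n\to\infty$ and then $\gamma\to0$, and (5.8) handles the rest.

The glued function lies between the two original ones. So the increase in $L/(Jg\tau)$ is at most

$$\frac12\int(f^*-q)^2-\frac12\int_{B(0,R/2)}(f-q)^2+o(1).$$

The change is confined to $O_R(1)$ dyadic cells of size $\asymp h^{1/4}$. By Lemma 5.2, it alters $R_n$ and $W_n$ by $o(h^{(d+3)/4})=o(Jg\tau)$. Using the optimality of $\Gamma_n$ and (5.16), and letting $R\to\infty$, we obtain

$$\phi(f)-\int(f-q)^2-c(\phi(f)-\phi_0)\ \geqslant\ \phi(f^*)-\int(f^*-q)^2.$$

Since $f^*$ was arbitrary, the supremum in (3.1) is finite, f attains it, and $\phi_0=\phi(f)$. The supremum is positive, as the bump in the proof of Lemma 2.1 shows.

Finally, replacing f by $l^2f(\cdot/l)$ multiplies $\phi(f)$ by $l^{d-1}$ and the integral by $l^{d+3}$. Optimality at $l=1$ gives $(d-1)\phi(f)=(d+3)\int(f-q)^2$. The supremum therefore equals $4\phi(f)/(d+3)$, that is, $\phi_0=b_d$.

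For the Example, the same scaling gives $b_2=2(2/(5I_0))^{1/4}$, where $I_0$ is the infimum of $\int(f-q)^2$ subject to $\phi(f)=2$. The flat interval alone contributes at least $2/45$. Taking $f=1/6$ on $[-1,1]$ and returning to q along its tangents gives $I_0\leqslant2/45+(2/3)^{5/2}/10$. Hence $2.9<b_2<3.5$. $\diamondsuit$

**Proof of Proposition 4.1:** Remove from $\Gamma_n$ the open slab between two adjacent coordinate layers of the design near the origin. What remains belongs to $\mathbb C_2$ and has the same design points. Its volume is smaller by $\gtrsim h$ when $\Gamma_n\in\mathcal N$. This gives the lower bound.

Since $\Gamma$ also maximizes $I-\lambda F$ over $\mathbb C_2$, inclusion–exclusion and Lemma 5.2(4) give

$$\Delta_n(\lambda)\leqslant2\sup_{\mathbb C_2}|Z_n|\leqslant6\sup_{\mathbb C}|Z_n|=O_P(h).\qquad\diamondsuit$$
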